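# Identifying the Infection Rate from Reported Counts When Transmission and Detection Vary Freely over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reported case counts reflect transmission, importation and detection, which all change during an epidemic. We give conditions under which the infection rate, undetected infections included, is identified although all three are unknown functions of time. The model is a discrete time Kermack–McKendrick epidemic with latent groups, no reinfection and a disease course of bounded length. Some infections must be reportable at once and contagious in the next period, and the groups must differ in exposure. Either imports are known, or a rank condition holds.

We first show that finitely many large regions with common coefficients identify the infection rates after an initial stretch of dates, for almost all regional initial states and levels of transmission and detection. Next, in a single, initially susceptible population with a nondegenerate first count, the distribution of the counts determines the rates. Within a bounded class of models, the error vanishes as the population grows. Finally, with one group and random propagation whose dispersion increases with a single index, identification requires neither a bounded course nor a functional form for contagion.

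**Keywords:** Time Varying Markov Process, Partial Observability, Undetected Infections, Nonparametric Identification, Kermack–McKendrick Model, Ax–Schanuel Theorem.

## 1 Introduction

This paper asks whether undetected infections can be recovered from aggregate counts of the detected ones when nothing is assumed about how transmission and detection change over time.

Gourieroux, Jasiak (2020) proposed to recover them from a model instead of serological surveys. Their argument is that contagion makes the dynamics of the observed count nonlinear, and they develop it for a three state logit model with constant parameters. Their application accordingly covers three weeks of stable policy.

Other positive results also hold the reporting rate fixed [Trejo, Hengartner (2022)], or use outside data on births or travel [Finkenstädt, Grenfell (2000), Hortaçsu et al. (2021)]. Much of the remaining literature is negative. Bounds that use no model are wide [Manski, Molinari (2021)]. Very different parameters fit the same counts [Korolev (2021), Bracher, Held (2021)], especially early in an outbreak [Baek et al. (2021)]. In birth–death models, which ignore the depletion of susceptibles, time varying rates are not identified even from phylogenies [Louca et al. (2021)].

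We let every coefficient take a new unknown value at every date. This applies to the import rates, the contacts between latent groups, the profile of infectiousness, the probability of detection and the reporting delays. Detection may also be correlated with infectiousness. One epidemic curve then says almost nothing. Under the assumptions listed below, each of three kinds of variation restores identification.

- **Variation across regions** (Proposition 3, Assumptions A2–A3). The regions share the coefficients. Each has its own unknown initial state and its own levels of transmission and detection. The number of regions needed does not depend on the length of the record.
- **Sampling fluctuations** (Proposition 4, Assumptions A1–A4). The randomness of individual infections is enough as the population grows.
- **Random propagation** (Proposition 5, Assumption A5). With one group and a single index of infectiousness, the conditional variance of the counts identifies the share ever infected.

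To our knowledge, no earlier identification result leaves all these coefficients unrestricted in time. The first two results follow from one rigidity property (Proposition 2), which we derive from the transcendence theorem of Ax (1971). The idea that iterated transcendental maps reveal their hidden layers is due to Fefferman (1994), in work on neural networks. The reduction to finitely many regions adapts a dimension count of Sontag (2002).

Section 2 presents the model and Section 3 the estimator. Section 4 contains the identification results. Section 5 works out two cases and Section 6 concludes. The technical tools are gathered in the Appendices.

## 2 Latent Model and Observations

### 2.1 Latent Model

A population of size $N$ is divided into $G$ latent groups, such as age classes or districts. An integer $d\ge1$ bounds the length of the disease.

**Assumption A1:**

i) An individual is infected at most once. A member of group $g$ infected at date $\tau$ independently draws a course $(h,o)$ from a distribution that depends arbitrarily on $(g,\tau)$. The bounded variable $h^j_l\ge0$ is the infectiousness towards group $j$ at date $\tau+l$, for $1\le l\le d$. The variable $o_l\in\{0,1\}$ indicates whether the individual is counted at date $\tau+l$, for $0\le l\le d$.

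ii) Given the past, the susceptibles of group $j$ escape infection at date $t$ independently, with probability $\exp(-a_{j,t}-N^{-1}\sum h^j)$. The sum is the current total infectiousness towards group $j$, and $a_{j,t}$ is the import rate.

This covers any time varying Markov progression, through any number of hidden compartments, that ends within $d$ periods.

Let $s_t$ and $i_t$ be the $G$-vectors of susceptible and newly infected shares. In a large population (see Appendix 3), they satisfy

$$\lambda_t=a_t+\kappa\sum_{l=1}^dK_{t,l}\,i_{t-l},\qquad s_{g,t}=s_{g,t-1}e^{-\lambda_{g,t}},\qquad i_t=s_{t-1}-s_t. \tag{2.1}$$

The entry $K^{jg}_{t,l}$ is the mean of $h^j_l$ for an infection in group $g$ at date $t-l$. The factor $\kappa>0$ allows for a regional level of transmission. System (2.1) is a time varying version of the discrete Kermack–McKendrick model [see Diekmann et al. (2021)].

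The object of interest is the infection rate $\lambda_{g,t}$. A susceptible is infected at date $t$, whether detected or not, with probability $1-e^{-\lambda_{g,t}}$.

### 2.2 Observations

One count $Y_t$ is observed, summed over the groups. The limit of $Y_t/N$ is

$$y_t=m_t+\rho\sum_{l=0}^dD_{t,l}\,i_{t-l}. \tag{2.2}$$

The row vector $D_{t,l}$ contains the means of $o_l$. The factor $\rho>0$ is a regional level of detection. The term $m_t$ allows for an unknown background, such as deaths from other causes.

We write $\theta=(a_t,K_{t,l},D_{t,l},m_t)_{t,l}$. This array has $p=G+G^2d+G(d+1)+1$ free coefficients per date.

**Assumption A2:** At every date $t$,

i) the entries of $D_{t,0}$ are positive;

ii) the rows of $K_{t,1}$ are nonzero and pairwise distinct.

These coefficients may be arbitrarily small. A known minimal reporting delay is handled by shifting the series $y_t$.

A *rival* is a model of the same form, with the same bound $d$ and with $\tilde G\le G$ groups, that satisfies A2 i). Its quantities carry a tilde.

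We call a scalar sequence $(z_\tau)$ *silent for group $g$ at date $t$* if

$$\sum_{l=0}^dD^g_{t,l}z_{t-l}=0\qquad\text{and}\qquad\sum_{l=1}^dK^{jg}_{t,l}z_{t-l}=0\quad\text{for all }j. \tag{2.3}$$

Such a sequence is a signed change in past infections that affects neither the reports nor the transmission at date $t$.

**Assumption A3:** One of the following holds.

a) The import rates $a_t$, $t\ge1$, are known, so that rivals share them. A closed population is an example.

b) For every $g$ and $t$, a sequence silent for $g$ at dates $t-d+1,\dots,t$ has $z_t=0$.

**Example 1:** Without reporting delays, $D_{t,l}=0$ for $l\ge1$. Then A3 b) follows from A2 i).

**Example 2:** Fix $g$ and $j$. At $d$ consecutive dates, (2.3) gives $2d$ linear equations in $2d$ unknowns, and A3 b) holds if their determinant is nonzero.

Suppose that $D^g_{t,l}=\gamma_tf_l$ and $K^{jg}_{t,l}=\beta_tk_l$, with arbitrary positive $\gamma_t$ and $\beta_t$. The determinant is then a nonzero multiple of the resultant of the polynomials $\sum f_lx^l$ and $\sum k_lx^l$. It is nonzero when $k_d>0$ and they have no common root. Since the determinant is a polynomial in $\theta$, it is nonzero for almost every $\theta$.

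## 3 Estimation

Consider $R$ regions with a common $\theta$, observed at dates $1,\dots,T$. Replacing $(\kappa,\rho,s)$ by $(\kappa/\rho,1,\rho s)$ changes neither $y$ nor $\lambda$. We therefore set $\rho=1$ and describe a region by its state

$$\xi=(\kappa,s_{-d},\dots,s_0)\in\Xi=(0,\infty)^n,\qquad n=G(d+1)+1 .$$

The state at a later date $u$ is $(\kappa,s_{u-d},\dots,s_u)$.

Let $\hat y$ collect the observed frequencies, and let $b=(\theta,\xi^1,\dots,\xi^R)$ have true value $b_0$. The estimator $\hat b$ minimizes $\|\hat y-y(b)\|$ over a compact box that contains $b_0$, and on which the states and the $D_{t,0}$ are positive. Given a set of dates, let $\mathrm{err}(b)$ be the largest error in the infection rates at those dates, after the best relabelling of the groups in each region.

**Proposition 1:** Suppose that $y(b)=y(b_0)$ implies $\mathrm{err}(b)=0$. Then there are $C,\vartheta>0$ such that
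$$\mathrm{err}(\hat b)\le C\,\|\hat y-y(b_0)\|^{\vartheta}.$$

**Proof:** The functions $\mathrm{err}(b)$ and $\|y(b)-y(b_0)\|$ are continuous and subanalytic on the box, and the first vanishes wherever the second does. By the Łojasiewicz inequality, the first is bounded by a multiple of a positive power of the second [Bierstone, Milman (1988), Theorem 6.4]. Finally, $\|y(\hat b)-y(b_0)\|\le2\|\hat y-y(b_0)\|$. Q.E.D.

A sampling error of order $N^{-1/2}$ thus gives consistency at a polynomial rate. The hypothesis of Proposition 1 is established in Proposition 3.

## 4 Identification

### 4.1 Order Condition

One region supplies one number per date, against $p$ unknowns. The resulting failure is complete. Take $G=1$ and any positive path $\lambda_t$ for which $i_t\ge y_t>0$. It is fitted exactly by $\kappa K_{t,1}=\lambda_t/i_{t-1}$ and $D_{t,0}=y_t/i_t$, with all other coefficients equal to zero. Identification must therefore use more than one deterministic path.

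### 4.2 Rigidity of a Family of Paths

Let $\omega$ vary in a connected open set $\Omega\subset\mathbb R^k$. An *analytic solution starting at date $u$* consists of real anal functions of $\omega$, denoted by $\kappa>0$, $s_t>0$, $\lambda_t$ and $y_t$, such that, for $t>u$, we have $s_{g,t}=s_{g,t-1}e^{-\lambda_{g,t}}$ and

$$\lambda_t=a_t+\alpha_t+\kappa\sum_{l:\,t-l>u}K_{t,l}\,i_{t-l},\qquad y_t=m_t+\mu_t+\sum_{l:\,t-l>u}D_{t,l}\,i_{t-l}. \tag{4.1}$$

The analytic functions $\alpha_t,\mu_t$ are the contributions of the individuals infected up to date $u$. They vanish for $t>u+d$. We call $(\kappa,s_u,\alpha,\mu)$ the *initial data*.

A solution starting at date 0 is *nondegenerate* if its initial data are rational in $\omega$, and if none of the functions
$$\lambda_{g,1},\qquad\lambda_{g,1}-\lambda_{j,1},\qquad s_{g,0}/s_{j,0}\qquad(j\ne g)$$
is constant.

**Proposition 2:** Consider a nondegenerate solution of a model that satisfies A2. Consider also an analytic solution of a rival, starting at date $u\ge0$, whose initial data are rational in $\omega$ and at most $n$ further analytic functions. Suppose that $\tilde y_t=y_t$ on $\Omega$ for $u<t\le T'$, and set
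$$v=u+(n(G+1)+1)(d+1).$$

i) The functions $1$ and $s_{g,t}$, for $g\le G$ and $t\ge1$, are linearly independent over $\mathbb C(\omega)$.

ii) If $T'\ge v$, then $\tilde G=G$. After relabelling the groups, there are positive constants $c$ and $c_{g,t}$ such that $\tilde\kappa=c\kappa$ and
$$\tilde s_{g,t}=c_{g,t}\,s_{g,t},\qquad v\le t\le T'. \tag{4.2}$$

iii) If $u=0$, $T'\ge1$, and the rival's initial data are rational in $\omega$, then $\tilde G=G$ and (4.2) holds for all $0\le t\le T'$.

**Proof:** We use Lemma 1 of Appendix 1. It attaches a nonnegative integer, the defect, to a field $F$ of functions together with a $\mathbb Q$-space $V$ of exponents taken modulo constants. Adjoining exponentials cannot raise the defect. A step that preserves it is called regular. In a regular step, exponentials whose exponents differ modulo $V$ are linearly independent over the algebraic closure of $F$.

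*Step 1: the true model.* Set $F_0=\mathbb C(\omega)$, $V_0=\{0\}$, and
$$F_t=F_{t-1}(e^{-\lambda_{g,t}},\ g\le G),\qquad V_t=V_{t-1}+\sum_g\mathbb Q\lambda_{g,t}.$$
By (4.1), $V_t\subset F_{t-1}$. The defect is zero at date 0, so every step is regular.

We claim that the $\lambda_{g,t}$, $g\le G$, are nonzero and distinct modulo $V_{t-1}$. For $t=1$ this is nondegeneracy. If it holds at date $t$, then $1,s_{1,t},\dots,s_{G,t}$ are linearly independent over $F_{t-1}$. Moreover,
$$\lambda_{t+1}=-\kappa K_{t+1,1}s_t+(\text{a vector with entries in }F_{t-1}). \tag{4.3}$$
By A2 ii), neither the entries of $\lambda_{t+1}$ nor their differences belong to $F_{t-1}$, which contains $V_t$. This proves the claim, and also i).

*Step 2: the two models together.* Let $F'_u$ be generated over $F_u$ by the rival's initial data, and let $V'_u=V_u$. At each date $t>u$, adjoin the exponents and exponentials of both models to obtain $(F'_t,V'_t)$. The defect at date $u$ is at most $n$. Hence at most $n$ dates are not regular.

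The equality $y_t=\tilde y_t$ gives
$$\sum_gD^g_{t,0}\,s_{g,t-1}e^{-\lambda_{g,t}}-\sum_j\tilde D^j_{t,0}\,\tilde s_{j,t-1}e^{-\tilde\lambda_{j,t}}\in F'_{t-1}.$$
At a regular date, this identity splits according to the class of the exponent modulo $V'_{t-1}$. For each nonzero class $\mathcal A$ we obtain
$$\sum_{g:\ \lambda_{g,t}\in\mathcal A}D^g_{t,0}\,s_{g,t}=\sum_{j:\ \tilde\lambda_{j,t}\in\mathcal A}\tilde D^j_{t,0}\,\tilde s_{j,t}. \tag{4.4}$$
All terms are positive. Therefore a nonzero class contains a true exponent if and only if it contains a rival exponent. In particular, the natural map
$$V_t/V_{t-1}\longrightarrow V'_t/V'_{t-1}$$
is onto. Call the date *good* if it is regular and this map is bijective.

*Step 3: most dates are good.* The integer $\dim V'_t-\dim V_t$ is nonnegative and is zero at date $u$. It rises by at most $G$ at a date that is not regular. It is unchanged at a good date, and falls at any other regular date. Hence at most $n+nG$ dates are not good.

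At a good date, Step 1 shows that the true exponents occupy $G$ distinct nonzero classes. Each of these contains a rival exponent. Since $\tilde G\le G$, we get $\tilde G=G$, with exactly one rival exponent in each class. By (4.4), there is a permutation $\sigma_t$ such that $\tilde s_{\sigma_t(g),t}/s_{g,t}$ is a positive constant for every $g$.

*Step 4: all late dates are good.* Divide the dates $u+1,\dots,v$ into $n(G+1)+1$ blocks of length $d+1$. One block, say $v'-d,\dots,v'$, contains only good dates.

Since $v'$ is good, $\tilde\lambda_{\sigma_{v'}(g),v'}-\lambda_{g,v'}$ belongs to $V'_{v'-1}\subset F'_{v'-2}$. Since $v'-1$ is good, $1$ and the $s_{j,v'-1}$ are linearly independent over $F'_{v'-2}$. We may thus equate their coefficients in (4.3) and in its rival counterpart. The rows of $K_{v',1}$ are nonzero, so $\tilde\kappa/\kappa$ is constant.

The whole rival state $(\tilde\kappa,\tilde s_{v'-d},\dots,\tilde s_{v'})$ now lies in $F_{v'}$. Restart the rival at date $v'$ from this state, and repeat Steps 2 and 3. This time the initial defect is zero. Hence every date $t>v'$ is good, and $V'_t=V_t$.

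*Step 5: the labels do not change.* Suppose that $\sigma_t(g)=\sigma_{t-1}(j)$ for some $t>v'$. The recursion for $\tilde s$ shows that $s_{g,0}/s_{j,0}$ is a constant multiple of $e^x$, for some $x\in V_t$. If $x$ were not constant, regularity in Step 1 would make $e^x$ transcendental over $F_0$. So the ratio is constant, and nondegeneracy gives $g=j$. This proves ii).

In case iii), the defect is zero from the start. Every date $t\ge1$ is good, $V'_t=V_t$, and Step 5 applies for $t\ge2$. After relabelling, $\tilde s_{g,0}/s_{g,0}$ belongs to $F_0$ and is a constant multiple of $e^x$ with $x\in V_1$. It is therefore constant. Q.E.D.

Relation (4.2) implies
$$\tilde\lambda_{g,t}=\lambda_{g,t}-\log(c_{g,t}/c_{g,t-1}). \tag{4.5}$$
Only an additive date effect is left undetermined. Assumption A3 removes it.

### 4.3 Identification from Finitely Many Regions

Let $n=G(d+1)+1$ as in Section 3, and set $L=(n(G+1)+4)(d+1)$.

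**Proposition 3:** Let $\theta$ satisfy A2 and A3, and let $T\ge2L$ and $R>2Lp$. The following holds for Lebesgue almost all $(\xi^1,\dots,\xi^R)\in\Xi^R$.

If a rival, with any positive regional states, reproduces the $R$ paths $(y^r_t)_{1\le t\le T}$, then it has $G$ groups. In each region, after relabelling the groups,
$$\tilde\lambda^r_{g,t}=\lambda^r_{g,t}\qquad\text{for all }g\text{ and }2L\le t\le T.$$

**Proof:** We use the facts on definable sets recalled in Appendix 2. Say that $\tilde\theta$ *fits $\xi$ on $(u,T']$* if some positive rival state at date $u$ reproduces $y_t(\xi)$ for $u<t\le T'$.

*Step 1: a rival that fits an open set.* Let $T'\ge u+L$, and suppose that $\tilde\theta$ fits an open set of states on $(u,T']$. On some ball, the rival state can be chosen as an analytic function of $\omega=\xi$. The true solution is nondegenerate, because the coefficient of $s_0$ in $\lambda_1$ is $-\kappa K_{1,1}$. Proposition 2 ii) applies.

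Write $C_t=\mathrm{diag}(c_{g,t})$, and let $v+d+1\le t\le T'$. Substitute (4.2) into (4.5) and into $\tilde y_t=y_t$. By Proposition 2 i), we may equate coefficients. This gives
$$\tilde m_t=m_t,\qquad\tilde a_{g,t}=a_{g,t}-\log(c_{g,t}/c_{g,t-1}), \tag{4.6}$$
and, for arbitrary vectors $x_\tau\in\mathbb R^G$,
$$\begin{aligned}c\sum_l\tilde K_{t,l}(C_{t-l-1}x_{t-l-1}-C_{t-l}x_{t-l})&=\sum_lK_{t,l}(x_{t-l-1}-x_{t-l}),\\ \sum_l\tilde D_{t,l}(C_{t-l-1}x_{t-l-1}-C_{t-l}x_{t-l})&=\sum_lD_{t,l}(x_{t-l-1}-x_{t-l}).\end{aligned} \tag{4.7}$$

Take $x_\tau$ with $g$-th entry $1/c_{g,\tau}$ and all other entries zero. The left sides of (4.7) vanish. Hence
$$z_\tau=1/c_{g,\tau-1}-1/c_{g,\tau} \tag{4.8}$$
is silent for $g$ at every date from $v+d+1$ to $T'$.

It follows that $C_t=C_{t-1}$ for $v+2d\le t\le T'$. Under A3 a) this comes from (4.6), and under A3 b) from (4.8). Let $C$ be the common value. Since $v+3d\le u+L$, we obtain, for $u+L\le t\le T'$,
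$$\tilde\lambda_t=\lambda_t\quad\text{on the ball}, \tag{4.9}$$
$$\tilde a_t=a_t,\qquad\tilde m_t=m_t,\qquad c\tilde K_{t,l}C=K_{t,l},\qquad\tilde D_{t,l}C=D_{t,l}. \tag{4.10}$$

*Step 2: a rival that fits the $R$ regions fits an open set.* Fix $u$ and $\tilde G$, and take $T'=u+2L$. On this window, $\tilde\theta$ has at most $2Lp$ coordinates. Let $B(\tilde\theta)\subset\Xi$ be the set of states that it fits. Consider the definable set
$$\{(\tilde\theta,\xi^1,\dots,\xi^R):\ \dim B(\tilde\theta)<n,\ \ \xi^r\in B(\tilde\theta)\text{ for all }r\}.$$
Its dimension is at most $2Lp+R(n-1)<Rn$, so its projection on $\Xi^R$ is a null set. Outside this null set, any rival that fits all the regions fits an open set. It thus has $G$ groups and satisfies (4.10).

*Step 3: the states of the observed regions.* Set $u'=u+L-1$. By (4.10), the map $(\tilde\kappa,\tilde s)\mapsto(\tilde\kappa/c,C^{-1}\tilde s)$ turns the rival path of each region into a path of the true model on $(u',T']$. It preserves $\tilde y$ and $\tilde\lambda$.

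Let $Z$ be the set of $\xi$ with the following property. Under $\theta$, some positive state at date $u'$ reproduces $y_t(\xi)$ on $(u',T']$, but no single relabelling makes its infection rates correct at both dates $T'-1$ and $T'$.

The set $Z$ is definable. If it had an interior point, such a state could be chosen analytically on a ball. This would contradict (4.9), applied from date $u'$ with $\tilde\theta=\theta$. Hence $Z$ is null.

We discard these null sets for $u=0,\dots,T-2L$. The rates are then correct at each pair of dates $u+2L-1$, $u+2L$. For almost every $\xi$, the $G$ true rates are distinct at each date, by Step 1 of the proof of Proposition 2. The relabellings of overlapping pairs therefore agree. Q.E.D.

The exceptional set concerns only the regional states. Every $\theta$ that satisfies A2 and A3 is covered.

*Remark 1:* When imports are unknown, a condition like A3 b) is necessary. Suppose that $z$ is silent for $g$ at all dates, and that $z_t\ne0$ for some $t\ge1$. Put $x_t=1-\varepsilon\sum_{\tau\le t}z_\tau$ and $\tilde s_{g,t}=s_{g,t}/x_t$.

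By (2.3), the coefficients of the $\tilde s_{g,\tau}$ sum to zero in the expressions for $\lambda_t$ and $y_t$. These expressions can thus be rewritten in terms of $\tilde i$, with the same lags. The new model has the same counts from every initial state, but $\tilde\lambda_{g,t}=\lambda_{g,t}+\log(x_t/x_{t-1})$. If the entries of $a$ and $K$ are positive and those of $D$ lie in $(0,1)$, this remains true for small $\varepsilon$.

*Remark 2:* Proposition 3 identifies $1-s_{g,t}/s_{g,2L}$. This is the share of those susceptible at date $2L$ who have been infected since. The level $s_{g,2L}$ is not identified, as the rescaling in Section 3 shows.

### 4.4 Identification from Sampling Fluctuations

We now remove all differences between regions. There is a single population, which follows A1 with $\kappa=\rho=1$ and $m_t=0$. Everyone is susceptible before date 0, and the group shares converge to $\nu_g>0$. The rates $\lambda_{g,t}$ are those of the limit system (2.1).

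For an individual infected at date 0, set $H^j_l=h^j_l$ and $O_l=o_l$. For any other individual, set these variables to zero. Let $E_g$ denote expectation for a member of group $g$.

**Assumption A4:** The probabilities $\pi_g=E_gO_0$ are positive and distinct. The numbers $\eta_j=\sum_g\nu_g\mathrm{Cov}_g(H^j_1,O_0)$ are nonzero and distinct.

With one group, A4 only requires the first count to be correlated with the next period's infection rate.

Let $\mathcal T$ be the set of dates $t\in\{1,\dots,T\}$ such that, for every $g$, all sequences $(z_1,\dots,z_T)$ silent for $g$ at dates $d+1,\dots,T$ have $z_t=0$. If imports are known, add to $\mathcal T$ the dates $d+1,\dots,T$.

Under A3, $\mathcal T$ contains all dates from $2d$ to $T$. If $T\ge2d$, then $\mathcal T=\{1,\dots,T\}$ for almost every $\theta$. Indeed, Example 2 gives $z_1=\dots=z_{2d}=0$, and A2 i) then gives the later terms.

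For $\varepsilon>0$, let $\mathcal C_\varepsilon$ be the class of initially susceptible rivals that follow A1 and satisfy two bounds:

- the group shares, the $\tilde a_{g,0}$ and the $\tilde D^g_{t,0}$ are at least $\varepsilon$;
- the import rates and the infectiousness are at most $1/\varepsilon$.

Their distributions of courses are otherwise arbitrary.

**Proposition 4:** Assume A1, A2 and A4, and fix $T\ge1$ and $\varepsilon,\zeta>0$. The following holds for all sufficiently large $N$.

If a rival in $\mathcal C_\varepsilon$ gives $(Y_0,\dots,Y_T)$ the true distribution at population size $N$, then it has $G$ groups. After relabelling,
$$|\tilde\nu_g-\nu_g|\le\zeta\qquad\text{and}\qquad|\tilde\lambda_{g,t}-\lambda_{g,t}|\le\zeta\quad\text{for all }g\text{ and }t\in\mathcal T.$$

**Proof:** We obtain a family of paths by reweighting the first count. For $w>0$, Lemma 2 of Appendix 3 gives
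$$\frac{E(Y_t\,w^{Y_0})}{N\,E(w^{Y_0})}\longrightarrow y_t(w). \tag{4.11}$$
Here $y_0=\mu_0$, and the later $y_t$ solve (4.1) from the initial data
$$s_{g,0}=\frac{\nu_ge^{-a_{g,0}}}{Z_g},\qquad\alpha_{j,t}=\sum_g\frac{\nu_gE_g(H^j_tw^{O_0})}{Z_g},\qquad\mu_t=\sum_g\frac{\nu_gE_g(O_tw^{O_0})}{Z_g}, \tag{4.12}$$
for $t\le d$, where $Z_g=1-\pi_g+\pi_gw$. The value $w=1$ gives the actual limit path.

These data are rational in $w$. The $s_{g,0}$ have distinct poles, and the derivative of $\lambda_{j,1}$ at $w=1$ is $\eta_j$. By A4, the solution is nondegenerate on $\Omega=(0,\infty)$.

Suppose that the proposition fails for a sequence of rivals with $N\to\infty$. Their functions $\tilde y_t(w)$ depend continuously on finitely many bounded numbers: the shares, the import rates, and the moments that appear in (4.1) and (4.12). Pass to a subsequence along which $\tilde G$ is constant and these numbers converge. The error in Lemma 2 is uniform over $\mathcal C_\varepsilon$, and the left side of (4.11) is the same in both models. The limit rival therefore satisfies $\tilde y_t(w)=y_t(w)$ for all $w>0$ and $0\le t\le T$.

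By Proposition 2 iii), $\tilde G=G$ and $\tilde s_{g,t}=c_{g,t}s_{g,t}$ for $0\le t\le T$. Comparing the poles at $t=0$ gives $\tilde\pi_g=\pi_g$. Since $y_0=\sum_g\nu_g\pi_gw/Z_g$, it follows that $\tilde\nu_g=\nu_g$.

By Proposition 2 i) and the distinctness of the poles, the functions $1$ and $s_{g,t}$, $t\ge0$, are linearly independent over $\mathbb C$. Hence (4.6) and (4.7) hold with $c=1$ for $d+1\le t\le T$, and (4.8) is silent at those dates. For $t\in\mathcal T$ we get $c_{g,t}=c_{g,t-1}$, so that $\tilde\lambda_{g,t}=\lambda_{g,t}$ by (4.5). Evaluating at $w=1$ contradicts the choice of the sequence. Q.E.D.

*Remark 3:* The limit share infected at dates $1,\dots,t$ is
$$\sum_g\nu_ge^{-a_{g,0}}\left[1-\exp(-\lambda_{g,1}-\dots-\lambda_{g,t})\right].$$
When $\mathcal T=\{1,\dots,T\}$, only the factors $e^{-a_{g,0}}$ remain unknown. They are close to one if the initial importation is known to be small.

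They cannot be identified in general. Suppose that a fixed fraction of infections are neither contagious nor reported. We may designate those individuals in advance and infect them all at date 0. This changes $a_{g,0}$, but not the distribution of the counts.

### 4.5 Identification under Random Propagation

The previous results use a bounded course and the exponential escape probability. With one group, both can be dropped when propagation is subject to aggregate shocks.

Consider a large population with $s_0=1$, and
$$s_t=1-\sum_{\tau=1}^ti_\tau,\qquad y_t=\sum_{\tau=1}^tD(t,\tau)\,i_\tau,\qquad x_t=\sum_{\tau=1}^{t-1}K(t,\tau)\,i_\tau .$$
The deterministic kernels $D$ and $K$ are unknown, with $D(t,t)>0$. They cover any time varying Markov progression without reinfection.

The proportion $i_t/s_{t-1}$ is random. Its conditional standard deviation, given the past infections, is an unknown function $\phi_t(x_t)$. Its conditional mean is unrestricted. In this subsection, a rival is any model of this form.

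**Assumption A5** (at a date $t\ge3$)**:**

i) $K(t,t-1)\ge0$, and $K(t,\tau)$ is not constant in $\tau<t$.

ii) On some nonempty open set, $(i_1,\dots,i_{t-1})$ has a positive density, $s_{t-1}>0$, and $\phi_t$ is continuously differentiable with $\phi_t(x_t)>0$ and $\phi_t'(x_t)>0$.

**Proposition 5:** Under A5, the realized share $s_{t-1}$ is the same function of $(y_1,\dots,y_{t-1})$ in every rival that gives $(y_1,\dots,y_t)$ the true distribution.

**Proof:** The kernels $D$ and $\tilde D$ are triangular and invertible. Hence $s=s_{t-1}$, $x=x_t$ and their rival counterparts $\tilde s,\tilde x$ are affine functions of $(i_1,\dots,i_{t-1})$. We write $s[v]$ for the derivative of $s$ in direction $v$, and similarly for the others. By A5 i), the gradients of $s$ and $x$ are linearly independent.

Equating the conditional standard deviations of $y_t$ gives
$$D(t,t)\,s\,\phi_t(x)=\tilde D(t,t)\,\tilde s\,\tilde\phi_t(\tilde x)$$
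almost everywhere on a ball, on which we may assume $\tilde s>0$. The continuous function $s\phi_t(x)/\tilde s$ is therefore constant along every $v$ with $\tilde x[v]=0$. For such $v$,
$$\frac{s[v]}{s}-\frac{\tilde s[v]}{\tilde s}+x[v]\,\frac{\phi_t'(x)}{\phi_t(x)}=0. \tag{4.13}$$
Differentiating along any $b$ with $x[b]=0$ and $s[b]=1$ gives
$$s[v]\,\tilde s^2=\tilde s[v]\,\tilde s[b]\,s^2 .$$

Suppose that $\tilde s/s$ is not constant. Then $s[v]=0$ and $\tilde s[v]\,\tilde s[b]=0$. The admissible directions $v$ form a subspace of codimension at most one, so they are exactly those with $s[v]=0$. Choose one with $x[v]=1$.

By (4.13), $\tilde s[v]>0$. Hence $\tilde s[b]=0$ for every $b$ as above. These vectors $b$ span the kernel of $x$, so the gradient of $\tilde s$ is a positive multiple of that of $x$. By A5 i), $\tilde s$ is then nondecreasing in $i_{t-1}$. This is impossible, since
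$$\partial\tilde s/\partial i_{t-1}=-D(t-1,t-1)/\tilde D(t-1,t-1)<0 .$$
Thus the affine functions $s$ and $\tilde s$ are proportional. Both equal one at the origin, so they coincide. Q.E.D.

## 5 Illustrations

### 5.1 A Closed Form

Take $G=d=1$, $m_t=0$ and no reporting delay, so that $y_t=D_{t,0}i_t$. Consider regions that share $\kappa$ and $\rho$, and whose initial states fill an open set.

Let $q_t=1-e^{-\lambda_t}$, which is a function of $y_{t-1}$. Since $s_t=i_t(1-q_t)/q_t$,
$$\log y_{t+1}=\log\frac{D_{t+1,0}}{D_{t,0}}+\log y_t+\log q_{t+1}+\log\frac{1-q_t}{q_t}.$$
Let $\psi_{1,t}$ and $\psi_{2,t}$ be the elasticities of $y_t$ with respect to $y_{t-1}$ and $y_{t-2}$ in this cross-regional relation. Let $\chi_t$ be the elasticity of $q_t$. Then $\psi_{1,t}=1+\chi_t$ and $\psi_{2,t+1}=-\chi_t/(1-q_t)$. For $3\le t<T$, it follows that
$$q_t=1-\frac{1-\psi_{1,t}}{\psi_{2,t+1}}.$$
Two local regression slopes give the true probability of infection, whatever the time paths of detection, transmission and imports.

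### 5.2 The Five State Model

Consider the model of Gourieroux, Jasiak (2020), with states susceptible, infected undetected, infected detected, recovered and deceased. Remove the mortality of susceptibles, and start from a fully susceptible population.

Let all transition probabilities after infection be unknown functions of time. Let a positive, unknown, date-specific share of the new infections be detected at once. The observed share of detected individuals then has the form $y_t$ of Section 4.5. A weighted sum of the two infected compartments has the form $x_t$.

Suppose that
$$q_t=i_t/s_{t-1}=\mathrm{logist}(a_t+x_t+\epsilon_t),$$
where the shocks $\epsilon_t$ are independent and bounded, with positive densities on an interval. If $q_t<1/2$, the conditional variance of $q_t$ has derivative $2\,\mathrm{Cov}(q_t,q_t(1-q_t))>0$ with respect to $x_t$. Thus A5 ii) holds.

At each date $t\ge3$ where A5 i) holds, Proposition 5 identifies the share infected up to $t-1$. The analyst need not know that the contagion function is logistic.

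## 6 Concluding Remarks

In the models above, constant parameters are not needed to learn about undetected infections. The depletion of susceptibles multiplies all later incidence, and this effect cannot be imitated by changing the transmission and detection coefficients.

The results have the following limits.

i) They concern several paths, or the distribution of a path. Section 4.1 shows that one deterministic curve is not enough.

ii) Proposition 3 requires common coefficients across regions, up to two regional levels. Its bounds on $L$ and $R$ are conservative, and the exponent in Proposition 1 is not explicit.

iii) Propositions 3 and 4 identify $G$ as the smallest number of groups that fits the data. They do not constrain rivals with more groups.

iv) Proposition 4 uses exponentially weighted moments. It shows what the distribution of the counts contains, but does not provide a practical estimator.

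v) Reinfection is excluded throughout.

## References

Ax, J. (1971): On Schanuel's Conjectures, *Annals of Mathematics*, 93, 252–268.

Baek, J., Farias, V., Georgescu, A., Levi, R., Peng, T., Sinha, D., Wilde, J. and A. Zheng (2021): The Limits to Learning a Diffusion Model, arXiv:2006.06373.

Bierstone, E. and P. Milman (1988): Semianalytic and Subanalytic Sets, *Publications Mathématiques de l'IHÉS*, 67, 5–42.

Bracher, J. and L. Held (2021): A Marginal Moment Matching Approach for Fitting Endemic-Epidemic Models to Underreported Disease Surveillance Counts, *Biometrics*, 77, arXiv:2003.05885.

Diekmann, O., Othmer, H., Planqué, R. and M. Bootsma (2021): The Discrete-Time Kermack–McKendrick Model: A Versatile and Computationally Attractive Framework for Modeling Epidemics, *PNAS*, 118.

Fefferman, C. (1994): Reconstructing a Neural Net from Its Output, *Revista Matemática Iberoamericana*, 10, 507–555.

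Finkenstädt, B. and B. Grenfell (2000): Time Series Modelling of Childhood Diseases: A Dynamical Systems Approach, *Applied Statistics*, 49, 187–205.

Gourieroux, C. and J. Jasiak (2020): Time Varying Markov Process with Partially Observed Aggregate Data; An Application to Coronavirus, arXiv:2005.04500.

Hortaçsu, A., Liu, J. and T. Schwieg (2021): Estimating the Fraction of Unreported Infections in Epidemics with a Known Epicenter: An Application to COVID-19, *Journal of Econometrics*, 220, 106–129.

Korolev, I. (2021): Identification and Estimation of the SEIRD Epidemic Model for COVID-19, *Journal of Econometrics*, 220, 63–85.

Louca, S., McLaughlin, A., MacPherson, A., Joy, J. and M. Pennell (2021): Fundamental Identifiability Limits in Molecular Epidemiology, *Molecular Biology and Evolution*, 38, 4010–4024.

Manski, C. and F. Molinari (2021): Estimating the COVID-19 Infection Rate: Anatomy of an Inference Problem, *Journal of Econometrics*, 220, 181–192.

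Sontag, E. (2002): For Differential Equations with r Parameters, 2r+1 Experiments Are Enough for Identification, *Journal of Nonlinear Science*, 12, 553–583.

Trejo, I. and N. Hengartner (2022): A Modified Susceptible-Infected-Recovered Model for Observed Under-Reported Incidence Data, *PLoS ONE*, 17, arXiv:2012.05294.

van den Dries, L. (1998): *Tame Topology and O-minimal Structures*, Cambridge University Press.

van den Dries, L. and C. Miller (1994): On the Real Exponential Field with Restricted Analytic Functions, *Israel Journal of Mathematics*, 85, 19–56.

Wilkie, A. (1996): Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function, *Journal of the American Mathematical Society*, 9, 1051–1094.

## Appendix 1: Independence of Exponentials

All fields below lie in the fraction field of the complex valued real analytic functions on the connected open set $\Omega\subset\mathbb R^k$. Algebraic closures are taken within that field, and $\mathrm{td}$ denotes the transcendence degree.

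Ax (1971, Theorem 3) gives the following. If analytic functions $x_1,\dots,x_m$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\mathrm{td}_{\mathbb C}\,\mathbb C(x_1,\dots,x_m,e^{x_1},\dots,e^{x_m})\ge m+\mathrm{rank}(\partial x_i/\partial\omega_j).$$

Let $F$ be a finitely generated extension of $\mathbb C(\omega)$. Let $V$ be the $\mathbb Q$-span, modulo constants, of finitely many real valued analytic functions $x$ such that $x,e^x\in F$. The *defect* is
$$\delta(F,V)=\mathrm{td}(F/\mathbb C(\omega))-\dim V.$$
A *step* takes finitely many real valued analytic elements of $F$, adds them to $V$, and adds their exponentials to $F$. Denote the result by $(F^+,V^+)$.

**Lemma 1:**

i) $\delta(F,V)\ge0$.

ii) $\delta(F^+,V^+)\le\delta(F,V)$.

iii) Suppose that equality holds in ii), and that $x_1,\dots,x_r\in V^+$ are distinct modulo $V$. Then $e^{x_1},\dots,e^{x_r}$ are linearly independent over the algebraic closure $\bar F$ of $F$.

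**Proof:** i) Take a basis $x_1,\dots,x_m$ of $V$. Choose real numbers $b_1,\dots,b_k$ such that $x_1,\dots,x_m,b_1\omega_1,\dots,b_k\omega_k$ remain independent modulo constants. At each choice, only countably many values are excluded.

The Jacobian of these functions has rank $k$, so Ax's theorem gives a transcendence degree of at least $m+2k$. Removing the $k$ exponentials $e^{b_j\omega_j}$ leaves $\mathrm{td}_{\mathbb C}F\ge m+k$.

ii) Let $v_1,\dots,v_q$ be a basis of $V^+/V$. The exponential of any element of $V$ lies in $\bar F$. Hence $F^+$ and $F(e^{v_1},\dots,e^{v_q})$ have the same algebraic closure, and $\mathrm{td}(F^+/F)\le q$.

iii) Divide the $v_j$ by a common integer, so that each $x_i$ is an integer combination of them modulo $V$. Equality in ii) means that the $e^{v_j}$ are algebraically independent over $\bar F$. The $e^{x_i}$ are distinct Laurent monomials in them, multiplied by nonzero elements of $\bar F$. Q.E.D.

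## Appendix 2: Definable Sets

A set is *definable* if it is described by a finite formula that uses real constants, sums, products, exponentials, inequalities, logical connectives and quantifiers over the reals. At a fixed horizon, all the sets in the proof of Proposition 3 are of this kind.

The definable sets form an o-minimal structure [Wilkie (1996)] with analytic cell decomposition [van den Dries, Miller (1994)]. We use three standard consequences [see van den Dries (1998), Chapters 4 and 6].

i) A definable subset of $\mathbb R^n$ has empty interior if and only if its dimension is less than $n$. It is then Lebesgue null.

ii) In a definable family, the parameters whose fibre has a given dimension form a definable set. If the parameters lie in $\mathbb R^q$ and all fibres have dimension at most $j$, the total set has dimension at most $q+j$. Projections do not raise the dimension.

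iii) A definable family of nonempty sets has a definable selection. If the parameter set has an interior point, the selection is analytic on some ball.

## Appendix 3: The Reweighted Law of Large Numbers

**Lemma 2:** Consider an initially susceptible population that follows A1, and compute $y_t(w)$ from its own group shares. The two sides of (4.11) then differ by at most $CN^{-1/2}$ for $t\le T$. The constant $C$ depends only on $w$, $T$, $G$, $d$ and the bound on infectiousness.

**Proof:** Let $P_w$ be the probability with density $w^{Y_0}/E(w^{Y_0})$. The left side of (4.11) is $E_w(Y_t/N)$.

The density is a product over individuals and depends only on the draws made at date 0. Under $P_w$, these draws remain independent, with distributions reweighted by $w^{O_0}/Z_g$. All later conditional distributions are unchanged.

Let $U_{g,\tau}$ be $N^{-1}$ times the sum of the vectors $(1,h,o)$ over the members of group $g$ infected at date $\tau$. Under $P_w$, the vector $U_{g,0}$ has variance $O(1/N)$. Its mean gives the initial data (4.12).

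For $\tau\ge1$, conditionally on the past, $NU_{g,\tau}$ is a sum of at most $N$ independent bounded vectors. So $U_{g,\tau}$ has conditional variance $O(1/N)$. Its conditional mean is
$$s^N_{g,\tau-1}\left(1-e^{-\lambda^N_{g,\tau}}\right)E_{g,\tau}(1,h,o),$$
where $s^N$ and $\lambda^N$ are the realized susceptible share and infection rate, and $E_{g,\tau}$ averages over the course.

Both $s^N\in[0,1]$ and $\lambda^N\ge0$ are affine in the earlier $U$'s. The conditional mean is therefore a Lipschitz function of them. By induction on $\tau$, each $U_{g,\tau}$ lies within $O(N^{-1/2})$, in $L^1(P_w)$, of the solution of the deterministic recursion (4.1). The result follows because $Y_t/N$ is linear in the $U$'s. Q.E.D.
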